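\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\XX}{\mathbb X}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title[Robust universality of the mean field limit]{Robust Universality of the Mean Field Limit for Markov Games with an Exit Option on Finite Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which initial distributions the Markov perfect equilibrium of an $N$-player game converges to the mean field equilibrium. The games have finitely many states, a finite horizon, quadratic costs and an exit state with payoff zero. The jump rates are linear in the control and can be switched off, and their coefficients are piecewise constant in time. For every effectively open set $\cO\subset\RR$ we construct a game and an open set of initial distributions on which both equilibria are unique, and on which convergence holds exactly when a certain $C^1$ coordinate lies outside $\cO$. Initial occupation numbers may deviate by $O(N^{2/3})$. The statement persists under all small $C^2$ perturbations of the terminal payoffs which keep the exit payoff and are non-resonant, as almost all are. Hence there is a ball of games in almost all of which the mean field limit is valid precisely on a nowhere dense subset of positive volume. Its validity is undecidable even when the answer is constant almost everywhere in a given ball of games.
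\end{abstract}

\maketitle

\section{Introduction}

A mean field game replaces a large number $N$ of weakly coupled agents by a single agent who responds to a distribution which she cannot influence. The replacement can be justified in two ways. One can show that the limiting strategy is nearly an equilibrium for $N$ players, or that the exact equilibria for $N$ players converge to it. This paper is about how far apart these two statements are.

The theory goes back to Lasry and Lions \cite{LL} and to Huang, Malham\'e and Caines \cite{HMC}. Our starting point is the work of Basna, Hilbert and Kolokoltsov \cite{BHK}, who obtain a $\frac1N$-Nash equilibrium on a finite space for jump rates linear in the control and quadratic costs. Exact equilibria on finite spaces are known to converge on short horizons \cite{GMS}, and when the master equation has a regular solution \cite{BC,CP}, by the method of \cite{CDLL}. For non-degenerate diffusions their limits are weak mean field equilibria \cite{La}. In special non-monotone models the limit has been identified. It is given by an entropy solution in the two-state game of \cite{CDFP}. For open-loop equilibria of submodular potential games it is, for generic initial data, the minimizer of the potential \cite{DJS}. On infinite horizons, trigger strategies give equilibria with other limits \cite{DGG,CR}. These results leave room for the hope that on a finite horizon, with unique equilibria and typical data, the limit has a simple description. We show that it need not have one.

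Let $\XX$ be a set of $k$ states and let $\Delta$ be the simplex of probability vectors on $\XX$, with vertices $e_i$. The horizon is $T=m+1$, and the interval $[r-1,r)$ is called period $r$. In period $r$ a single transition $i_r\to j_r$ is open. A player who uses the control $u\in[0,1]$ moves with the generator
\begin{equation}\label{gen}
 \mathbf A[t,u]f(i)=\mathbf 1_{\{i=i_r\}}\,\nu_r u\,\bigl(f(j_r)-f(i)\bigr)
\end{equation}
and maximizes
\begin{equation}\label{pay}
 \mathbb E\Bigl[\sum_{r=1}^{m+1}\int_{r-1}^r\mathbf 1_{\{X_t=i_r\}}\,(\nu_rb_ru_t-u_t^2)\,dt+g_{X_T}(\mu^N_T)\Bigr].
\end{equation}
Here $\nu_r>0$ and $b_r\ge0$ are constants, $g_i\in C^2(\Delta)$, and $\mu^N_t$ is the empirical measure of all $N$ players. Thus $b_r$ is a reward per jump. This is the model of \cite{BHK}, except that the coefficients are piecewise constant rather than continuous in time. The players interact only through $g$, and the data do not depend on $N$.

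\medskip
\noindent{\bf Hypothesis A}
\smallskip

\noindent The set $\XX$ is the disjoint union of two states $*,\dagger$ and of subsets called \emph{populations}. The last transition is the \emph{exit} $*\to\dagger$, with $\nu_{m+1}=2$, $b_{m+1}=0$ and $g_\dagger\equiv0$. For $r\le m$ the states $i_r\ne j_r$ belong to one population $p_r$, and no transition into $i_r$ is open after period $r$. There is a period $r_0\in\{2,\dots,m\}$ such that $z:=i_{r_0}$ takes part in no other transition and $p_r\ne p_1$ for $1<r\le r_0$.
\medskip

A set $\cO\subset\RR$ is \emph{effectively open} if some algorithm lists rational open intervals whose union is $\cO$. From any such algorithm, Theorem \ref{main} produces a game and an open set $\cU$ of initial distributions with the following property. Perturb the payoffs $g_i$, $i\ne\dagger$, by at most $1$ in $C^2$, subject to a non-resonance condition which holds for almost every payoff and for all polynomials with rational coefficients. Let the initial occupation numbers be $N\mu_0+O(N^{2/3})$ with $\mu_0\in\cU$. Then the mean field equilibrium is unique, and its strategy is an $\epsilon$-Nash equilibrium with exponentially small $\epsilon$. Yet the unique Markov perfect equilibrium for $N$ players converges to it if and only if
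\[
 \vartheta_g(\mu_0)\notin\cO ,
\]
where $\vartheta_g$ is a $C^1$ function without critical points, uniformly close to a fixed affine coordinate. A perturbation therefore deforms the region where the mean field limit is valid, but does not simplify it. This region can be nowhere dense and of positive volume. For a suitable $\cO$ and all rational polynomial payoffs in the ball, the limiting fraction of players who exit cannot be computed even in $L^1(\cU)$.

The proof has two parts. First we show that the threat of a mass exit makes single jumps decisive, so that each population acts as one player in a game of perfect information. Then we make this game solve Diophantine equations. The equations cannot be stored in the exact values of the payoffs, since these are perturbed. Instead, addition comes from the conservation of the number of players, and multiplication comes from the lattice points near a strictly convex curve.

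Several ingredients have precedents. Players who remain pivotal in large games appear in \cite{BL,LP}. Eliciting the truth by challenges which are never made in equilibrium is an idea of Moore and Repullo \cite{MR}. Arithmetic is recovered from incommensurable lattices in \cite{HT}. Other undecidable problems about games are found in \cite{UW,AFP}, and our result is in the spirit of the uncomputable phase diagrams of \cite{BCW}.

The paper is organized as follows. Section 2 introduces the equilibrium of the $N$-player game and the conditions on the payoffs. Section 3 solves the mean field game. Section 4 reduces the $N$-player game to a game between populations. Section 5 constructs the game belonging to $\cO$. The final section determines its limit.

\section{Pure Jump Markov Games}

A Markov strategy is a measurable function of time and of the states of all players. A profile of such strategies is a \emph{Markov perfect equilibrium} if it is a Nash equilibrium from every initial time and configuration. A \emph{count vector} is an $n\in\ZZ_+^{\XX}$ whose entries sum to $N$. The following is standard, see \cite[Section 3]{GMS}.

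\begin{proposition}
There is exactly one Markov perfect equilibrium, up to null sets of times, and it is symmetric. Let $V(t,l,n)$ be the value of a player in state $l$ when the count vector is $n$. In period $r$ drop the index $r$, and put $n^+=n+e_j-e_i$ and
\[
 D=b+V(t,j,n^+)-V(t,i,n),\qquad H(D)=\max_{0\le u\le1}(\nu uD-u^2).
\]
The players in state $i$ use $u=\min\{1,\max\{0,\nu D/2\}\}$, and
\begin{equation}\label{nash}
\begin{aligned}
 -\partial_tV(t,i,n)&=H(D)+(n_i-1)\nu u\,[V(t,i,n^+)-V(t,i,n)],\\
 -\partial_tV(t,l,n)&=n_i\nu u\,[V(t,l,n^+)-V(t,l,n)],\qquad l\ne i,
\end{aligned}
\end{equation}
with $V(T,l,n)=g_l(n/N)$.
\end{proposition}

\begin{proof}
In a Markov perfect equilibrium the value of each player solves her HJB equation, in which the maximizer is unique and Lipschitz in the values. Hence the $N$ value functions solve a locally Lipschitz system of ordinary differential equations. Its solution is unique, and therefore symmetric, which gives \eqref{nash}. Conversely, by the verification theorem, a local solution consists of the payoffs of an equilibrium. It is thus bounded and extends to $[0,T]$.
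\end{proof}

We write $P=-g_*$ for the loss of a player who does not exit.

\begin{definition}
The payoff $g$ is \emph{non-resonant} if, for all large $N$, no count vector satisfies $0<P(n/N)<e^{-\sqrt N}$.
\end{definition}

\begin{lemma}\label{nonres}
If $g_*$ is a polynomial with rational coefficients, then $g$ is non-resonant. For arbitrary $g$, replacing $g_*$ by $g_*+c$ gives a non-resonant payoff for Lebesgue almost every $c\in\RR$.
\end{lemma}

\begin{proof}
In the first case a positive value of $P(n/N)$ is at least a constant times $N^{-\deg P}$. In the second, the constants $c$ which are bad for a given $N$ form a set of measure at most $(N+1)^ke^{-\sqrt N}$, and the Borel--Cantelli lemma applies.
\end{proof}

This is the meaning of ``almost every payoff'' throughout the paper.

Next we choose the rates and rewards. Given a rational $\eta\in(0,1)$ and an integer $R\ge1$, put $\beta_1=\frac12$ and, for $r=1,\dots,m$,
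\[
 K_r=\frac{2R}{\eta\beta_r},\qquad \nu_r=\Bigl\lceil\frac2\eta(1+\log K_r)\Bigr\rceil,\qquad\beta_{r+1}=\frac{3^{-\nu_r}\beta_r}{12}.
\]
Let $L=1/\beta_{m+1}$ and, for $r\le m$, let $b_r=L\beta_r$ and $\delta_r=3+\sum_{r<l\le m}b_l$. Since $L\beta_{r+1}\ge1$, we have $\delta_r\le5L\beta_{r+1}$. Consequently
\begin{equation}\label{const}
 e^{-\nu_r}\le\eta/2,\qquad b_re^{-\nu_r}\ge2\delta_r+2,\qquad b_r+2\delta_r\le L .
\end{equation}
In period $r\le m$ the expected running payoff of any strategy is nonnegative and at most $b_r$ times the probability of a jump. That probability is at most $1-e^{-\nu_r}$.

Let the initial count vectors $n^N$ satisfy $n^N/N\to\mu_0$. Denote by $\cN$ the set of count vectors with the same entries at $*$ and $\dagger$, and the same total in each population, as $n^N$. The game stays in $\cN$ until time $m$. We call $n\in\cN$ \emph{safe} if $P(n/N)\le0$.

\medskip
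\noindent{\bf Hypothesis B}
\smallskip

\noindent The constants are as above, $g$ is non-resonant, and $\mu_0(*)>4\eta$. Moreover:
\begin{itemize}
\item[(B1)] The derivative of $P$ along $e_\dagger-e_*$ is at least $256/\eta$.
\item[(B2)] $P(\mu)\ge9$ whenever $\mu(i_r)<\eta$ for some $r\le m$.
\item[(B3)] For each population $p$ there is a continuous $G_p:\Delta\to[0,R]$ with $|g_i-LG_p|\le2$ for all $i\in p$. For large $N$ and safe $n$, the number $G_p(n/N)$ is a positive integer, called the \emph{rank} of $n$ for $p$.
\item[(B4)] On $\{\mu(\dagger)\ge\eta\}$ we have $G_p=0$ for $p\ne p_1$ and $G_{p_1}=\zeta(\mu(z))$, where $\zeta=1$ on $[0,3\eta/4]$ and $\zeta=0$ on $[\eta,1]$.
\end{itemize}

In the next two sections Hypotheses A and B are in force and $N$ is large.

\section{Properties of the Mean Field Evolution}

A mean field equilibrium is a flow $(\mu_t)$ starting at $\mu_0$ which is the flow of laws of an optimally controlled player with terminal payoff $g(\mu_T)$.

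\begin{proposition}\label{mf}
There is exactly one mean field equilibrium, and its control is $u\equiv1$. In the $N$-player game the profile $u\equiv1$ is an $\epsilon$-Nash equilibrium with $\epsilon=O(e^{-cN})$ for some $c>0$.
\end{proposition}

\begin{proof}
Consider a member of a population whose terminal payoff has the form $Y+\xi$, where $|\xi|\le3$ and $Y$ depends only on a Markov environment which she does not influence. The term $Y$ has no effect on her optimal control, so we drop it. Her value at time $r\le m$ is then at most $\delta_r$ in modulus. During period $r$ her value is at least $-\delta_r$ in state $j_r$, and at most $\delta_r+b_r(1-e^{-\nu_r})$ in state $i_r$. By \eqref{const} her gain from a jump satisfies
\begin{equation}\label{full}
 D\ge b_re^{-\nu_r}-2\delta_r\ge2 .
\end{equation}
So $u\equiv1$ is her unique optimal control.

In the mean field game this applies with $Y=LG_p(\mu_T)$, whatever the flow. Hence $\mu_T(i_1)\le\eta/2$ in any equilibrium, and $P(\mu_T)\ge9$ by (B2). A player in state $*$ remains there with probability at least $e^{-2}$. Her gain from a jump is therefore at least $9e^{-2}>1$ at all times, and she uses $u=1$. This proves existence and uniqueness.

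In the $N$-player game let all other players use $u\equiv1$. For a member of $p$, take for $Y$ the value of $LG_p$ at the terminal empirical measure of the others. By uniform continuity $|\xi|\le3$, so she cannot gain by deviating. For a player in state $*$, the control $u\equiv1$ is optimal on the event $\mu^N_m(i_1)<\eta$. The complement has exponentially small probability by Hoeffding's inequality, and payoffs are bounded.
\end{proof}

\section{Controlled Jump Processes with Pivotal Players}

We solve \eqref{nash} backwards in time. The last period detects the sign of $P$ with great precision.

\begin{lemma}\label{run}
Start the equilibrium at time $m$ from $n\in\cN$.
\begin{itemize}
\item[i)] If $n$ is safe, nobody exits.
\item[ii)] If $P(n/N)\ge8$, the control is $1$ throughout the last period.
\item[iii)] If $n$ is not safe, then $\mu^N_T(\dagger)\ge\eta$ with probability $1-o(1)$, uniformly in $n$.
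\end{itemize}
\end{lemma}

\begin{proof}
For $0\le s<n_*$ put $D_s(\tau)=-V(T-\tau,*,n+s(e_\dagger-e_*))$. As $g_\dagger=0$, the system \eqref{nash} gives
\begin{equation}\label{Ds}
 D_s'=-H(D_s)+c_s(D_{s+1}-D_s),\qquad c_s=2(n_*-s-1)\min\{1,D_s^+\},
\end{equation}
where $0\le H(D)\le2D^+$. By (B1),
\begin{equation}\label{D0}
 D_0(0)=P(n/N),\qquad D_{s+1}(0)-D_s(0)\ge\frac{256}{\eta N}.
\end{equation}
If $D_0(0)\le0$, the constant function solves the equation for $D_0$. This proves i).

The differences $E_s=D_{s+1}-D_s$ satisfy $E_s'\ge-(2+c_s)|E_s|+c_{s+1}E_{s+1}$, and $c_{n_*-1}=0$. By downward induction on $s$ they stay nonnegative. Hence $D_s'\ge-2D_s^+$, and since $e^2<8$,
\begin{equation}\label{persist}
 D_s(\tau)\ge D_s(\tau_0)/8\qquad\text{if }D_s(\tau_0)>0\text{ and }\tau_0\le\tau\le1 .
\end{equation}
This proves ii).

In case iii) non-resonance gives $D_0(0)\ge e^{-\sqrt N}$, so all $D_s$ are positive. We claim that $D_0(\tau_0)\ge8$ for some $\tau_0\le\frac12$. Suppose not. Let $S=\lfloor n_*/6\rfloor\ge\eta N/2$. By \eqref{D0} and \eqref{persist}, $D_S\ge16$ on $[0,1]$. Consider
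\[
 \Psi=\sum_{s<S}\min\{0,\log(D_s/16)\}\le0 .
\]
For $0<D<16$ we have $\min\{1,D\}/D\ge\frac1{16}$. The differences $E_s$ with $D_s<16$ sum to at least $16-D_0\ge8$. So \eqref{Ds} yields, almost everywhere on $[0,\frac12]$,
\[
 \Psi'\ge-2S+\frac{2(n_*-S)}{16}\cdot8=n_*-3S\ge2\eta N .
\]
On the other hand, \eqref{D0} and the inequality $\sum_{s\ge1}\log^+(A/s)\le A$ give
\[
 \Psi(0)\ge-\sqrt N-\log16-\eta N/16 .
\]
Thus $\Psi(\frac12)>0$ for large $N$, a contradiction.

By the claim and \eqref{persist}, $D_s\ge D_0\ge1$ on $[\frac12,1]$. During the first half of the period, all $n_*\ge4\eta N$ players therefore exit independently at rate $2$. The law of large numbers finishes the proof.
\end{proof}

The next lemma shows that in an earlier period the crowd makes exactly the number of jumps which is best for it as a whole.

\begin{lemma}\label{sweep}
Fix a period $r\le m$ and drop its index. For $n\in\cN$ put $n(s)=n+s(e_j-e_i)$, $0\le s\le n_i$. Suppose that there are a number $c$ and integers $\rho_s\in[0,R]$ such that
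\begin{equation}\label{near}
 |V(r,l,n(s))-c-L\rho_s|\le\delta
\end{equation}
for $l\in\{i,j\}$ whenever $l$ is occupied. Let $\bar s$ be the largest maximizer of $\rho_s$.
\begin{itemize}
\item[i)] If all $\rho_s$ are equal, the control is $1$ throughout the period.
\item[ii)] If $n_i-\bar s\ge\eta N$, the equilibrium started from $n$ at time $r-1$ is at $n(\bar s)$ at time $r$ with probability at least $1-e^{-N}$.
\end{itemize}
\end{lemma}

\begin{proof}
Subtracting a constant from the values, we may assume $c+L\rho_{\bar s}=0$. Then i) follows exactly as \eqref{full}.

For ii) we first show that the crowd stops at $n(\bar s)$. The value $V(t,j,n(\bar s+1))$ is an average of values $V(r,j,n(s))$ with $s>\bar s$, so it is at most $-L+\delta$. Also $V(r,i,n(\bar s))\ge-\delta$. If we insert this constant for $V(t,i,n(\bar s))$ in \eqref{nash}, we obtain $D\le b+2\delta-L\le0$, and the equation is satisfied. By uniqueness the control at $n(\bar s)$ vanishes during the whole period.

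For $s\le\bar s$ let $q_s(\tau)$ be the probability of not being at $n(\bar s)$ at time $r$, starting from $n(s)$ at time $r-\tau$. Then $q_{\bar s}=0$ and, with $u_s$ the control at $n(s)$,
\[
 q_s'=\lambda_su_s(q_{s+1}-q_s),\qquad \lambda_s=(n_i-s)\nu\ge\lambda:=\eta\nu N .
\]
Starting from $n(s)$, at most $\bar s-s$ of the $n_i-s$ players in state $i$ jump. By symmetry a given one jumps with probability at most $1-\eta$. Hence, for $s<\bar s$,
\[
 V(r-\tau,i,n(s))\le\delta+(1-\eta)b,\qquad V(r-\tau,j,n(s+1))\ge-\delta-RLq_{s+1}(\tau).
\]
If $q_{s+1}\le1/K$, these bounds and \eqref{const} give $D\ge\eta b/2-2\delta\ge2$, so $u_s=1$.

We now show by downward induction that
\[
 q_s(\tau)\le\hat q_s(\tau):=K^{\bar s-s}e^{-\lambda\tau/2}.
\]
This is trivial until $\hat q_s$ has dropped to $1$. From then on $q_{s+1}\le\hat q_s/K\le1/K$, so $u_s=1$. As $K\ge2$,
\[
 (q_s-\hat q_s)'\le\lambda_s(\hat q_s/2-q_s)+\lambda\hat q_s/2\le-\lambda_s(q_s-\hat q_s),
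\]
which preserves the inequality. Finally $q_0(1)\le K^Ne^{-\eta\nu N/2}\le e^{-N}$.
\end{proof}

\begin{definition}
We define \emph{outcomes} $O_r(n)$, $n\in\cN$, by backward induction. Let $O_m(n)=n$ if $n$ is safe, and $O_m(n)=\bot$ otherwise. Let $O_{r-1}(n)=O_r(n(\bar s))$, where $n(s)=n+s(e_{j_r}-e_{i_r})$ and $\bar s$ is the largest $s\le n_{i_r}$ which maximizes the rank of $O_r(n(s))$ for $p_r$. In this rule $\bot$ has rank $0$ if $r\ge2$, and rank $1$ if $r=1$.
\end{definition}

This is a game of perfect information in which the populations take turns to choose a number of jumps.

\begin{theorem}\label{reduce}
Let $0\le r\le m$ and start the equilibrium at time $r$ from $n\in\cN$. The following holds with probability $1-o(1)$, uniformly in $n$.
\begin{itemize}
\item[i)] If $O_r(n)\ne\bot$, the terminal count vector is $O_r(n)$.
\item[ii)] If $O_r(n)=\bot$, then all controls used in periods $r+1,\dots,m$ equal $1$, we have $\mu_T^N(i_l)\le3\eta/4$ for $r<l\le m$, and $\mu^N_T(\dagger)\ge\eta$.
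\end{itemize}
If $r=0$, then in case ii) the controls in the last period also equal $1$.
\end{theorem}

\begin{proof}
For $r=m$ this is Lemma \ref{run}. Assume the statement for some $r\ge1$, and let $\rho_s$ be the rank of $O_r(n(s))$ for $p_r$.

We check \eqref{near}. The later running payoffs contribute at most $\delta_r-3$, the difference $g_i-LG_{p_r}$ contributes at most $2$, and the exceptional event contributes $o(1)$. It remains to evaluate $G_{p_r}(\mu^N_T)$ off that event, using (B3) and (B4).
\begin{itemize}
\item If $p_r\ne p_1$, it equals $\rho_s$.
\item If $p_r=p_1$ and $r>1$, then $r>r_0$ and the count at $z$ no longer changes. The value is $\rho_s+\zeta(n_z/N)$, because $\zeta(n_z/N)=0$ by (B2) if the outcome is safe. We take $c=L\zeta(n_z/N)$.
\item If $r=1$ and the outcome is $\bot$, then $\mu^N_T(z)\le3\eta/4$ by ii), and the value is $1$. So it equals $\rho_s$ for every outcome.
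\end{itemize}

Suppose that $O_{r-1}(n)$ is safe. By (B2), and since $i_r$ is never refilled, $n_{i_r}-\bar s\ge\eta N$. Lemma \ref{sweep} ii) then gives i) for $r-1$.

Suppose that $O_{r-1}(n)=\bot$. No outcome ranks below $\bot$, so all $\rho_s$ are equal and the control is $1$. The count at $i_r$ at time $r$ is binomial with mean at most $\eta N/2$. With probability $1-o(1)$ it is at most $3\eta N/4$, and then no safe vector can be reached. This gives ii) for $r-1$. The last assertion follows from (B2) and Lemma \ref{run} ii).
\end{proof}

\section{Arithmetic in the $N$-particle System}

Fix an effectively open set $\cO$ and a rational $\varepsilon\in(0,\frac12]$, and put $\varepsilon_0=\varepsilon^2/100$. The function
\[
 \Theta(\alpha)=3\sqrt3\Bigl(1-\frac\alpha{\sqrt{1+\alpha^2}}\Bigr)-1
\]
is a decreasing diffeomorphism of $(0,\infty)$ onto $(-1,3\sqrt3-1)$. By compactness, the set of pairs of integers $d>2$, $h>0$ with
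\begin{equation}\label{cert}
 \Theta\Bigl(\Bigl[\frac{d-2}h,\frac{d+2}h\Bigr]\Bigr)\subset\cO
\end{equation}
is recursively enumerable. The Davis--Putnam--Robinson--Matiyasevich theorem \cite{Ma} states that every recursively enumerable set of tuples of positive integers is a projection of the set of positive integer zeros of an integer polynomial. The polynomial can be computed from the enumerating algorithm.

We move the negative terms of this polynomial to the other side and give a name to every intermediate value. This yields a finite system $\Sigma$ of equations $a+b=c$ and $ab=c$ between \emph{names}, among them $1$, $d$ and $h$. A pair $(d,h)$ satisfies \eqref{cert} if and only if it extends to a solution of $\Sigma$ in positive integers, the name $1$ having the value $1$. We add two equations which give a name to $h^4$. We also add a name $0$, with value $0$, and the equation $c+0=c$ for every name $c$. Names and their values are denoted by the same letters.

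\subsection*{Tests and requirements}
We apply the following \emph{tests} to a point $x\in\ZZ^4$. Their integer thresholds and their sets are unspecified for the moment.
\begin{itemize}
\item For each form $f=x_i$ or $f=x_i+x_j$, $i\ne j$, and each name $c$, there are two \emph{threshold tests}, $f\ge\tau_{f,c}$ and $f\ge\tau'_{f,c}$. We write $f\succeq c$ if the first is true, $f\preceq c$ if the second is false, and $f\doteq c$ if both of these hold.
\item For each product $ab=c$ in $\Sigma$ there are two \emph{planar tests}, $(x_1,x_2)\in C$ and $(x_3,x_4)\in C'$, with their own sets $C,C'\subset\ZZ^2$.
\item The \emph{pin} is a test $x_2\ge\tau_\circ$, and the \emph{gauge} is a test $(x_1,x_2)\in C_\circ$.
\end{itemize}
Let $x$ range over a box. We impose the following \emph{requirements}.
\begin{itemize}
\item[(R1)] For each $f$ and $c$, some $x$ satisfies $f\doteq c$.
\item[(R2)] For each sum $a+b=c$ in $\Sigma$, all $i\ne j$ and all $x$, any two of $x_i\doteq a$, $x_j\doteq b$, $x_i+x_j\doteq c$ imply the third.
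\item[(R3)] For all $x$, exactly one of $x_1\preceq0$ and $x_1\succeq1$ holds. For each name $c\ne0$, $x_1\succeq c$ implies $x_1\succeq1$.
\item[(R4)] For each product $ab=c$ and all $x$ with $x_1\succeq0$, $x_1\preceq c$, $x_2\succeq1$, $x_2\preceq b$:
 \begin{itemize}
 \item[(a)] $(x_1,x_2)\in C$ if $(x_1,x_2)\doteq(c,1)$ or $(x_1,x_2)\doteq(a,b)$;
 \item[(b)] $(x_1,x_2)\notin C$ if $x_1\not\succeq a$, or if $x_2\doteq1$ and $x_1\not\succeq c$;
 \item[(c)] if $(x_1+x_3,x_2+x_4)\doteq(0,1)$ or $\doteq(a,0)$, then exactly one of $(x_1,x_2)\in C$ and $(x_3,x_4)\in C'$ holds.
 \end{itemize}
\item[(R5)] For all $x$, the pin is equivalent to $x_2\succeq0$. If $x_2\doteq0$, the gauge is equivalent to $x_1\succeq d$. If $x_2\doteq h$, the gauge is equivalent to $x_1\succeq0$.
\end{itemize}
This is a finite list of statements of the form ``some $x$ satisfies $F$'' or ``no $x$ satisfies $F$'', where $F$ is a Boolean combination of tests. A \emph{row} of a planar set is its section at a fixed second coordinate.

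\begin{lemma}\label{arith}
Let the box contain $[-3\Xi,3\Xi]^4$, where $\Xi\ge1$.
\begin{itemize}
\item[i)] Suppose that all $\tau_{f,c}$ and $\tau'_{f,c}$ lie in $[-\Xi,\Xi]$ and that the requirements hold. Then $\Sigma$ has a solution with all values at most $2\Xi$, and there is an integer $o_1\in[-\Xi,\Xi]$ such that, within the box,
\begin{equation}\label{rows}
 \text{the rows $\tau_\circ$ and $\tau_\circ+h$ of $C_\circ$ are $\{x_1\ge o_1+d\}$ and $\{x_1\ge o_1\}$.}
\end{equation}
\item[ii)] Let a solution of $\Sigma$ have values at most $H$, and let $o\in\ZZ^4$ satisfy $o_2=\tau_\circ$ and $|o_i|+H\le\Xi$. Suppose that \eqref{rows} holds, that $\tau_{f,c}=f(o)+c$ and that $\tau'_{f,c}=\tau_{f,c}+1$. Suppose that, in coordinates centred at $o$ and on the rows $-H,\dots,H$, the sets of each product are
\[
 C=\{x_1+ax_2\ge c+a\},\qquad C'=\{x_3+ax_4\ge1-c\}.
\]
Then the requirements hold.
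\end{itemize}
\end{lemma}

\begin{proof}
i) By (R1), each integer interval $Z_{f,c}=[\tau_{f,c},\tau'_{f,c})$ is nonempty. Requirement (R2) for $c+0=c$ gives
\[
 Z_{x_i+x_j,c}=Z_{x_i,c}+t\quad(t\in Z_{x_j,0}),\qquad Z_{x_i+x_j,c}=t+Z_{x_j,0}\quad(t\in Z_{x_i,c}).
\]
A finite nonempty set is not invariant under a nonzero translation. So $Z_{x_j,0}$ is a singleton $\{o_j\}$, and then all the intervals are singletons. Move the origin to $o$. The displayed identities show that the element of $Z_{f,c}$ does not depend on $f$, and we take it as the value of $c$. Its modulus is at most $2\Xi$. The sums hold by (R2). By (R3) the name $1$ has value $1$, and all names other than $0$ have positive values.

Consider a product. If $(p,q)$ and $(p+a,q-1)$ both lie in $[0,c]\times[1,b]$, then (c) with $(x_3,x_4)=(-p,1-q)$ shows that both or neither belong to $C$. If $ab<c$, such steps lead from $(a,b)\in C$ to $(ab,1)\notin C$. If $ab>c$, then $\lfloor c/a\rfloor\le b-1$ reverse steps lead from $(c,1)\in C$ to a point with first coordinate less than $a$, which is not in $C$. Hence $ab=c$. Finally, (R5) gives $o_2=\tau_\circ$ and \eqref{rows}.

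ii) Only (R4)(c) needs a computation. In both of its cases $(x_1+ax_2)+(x_3+ax_4)=a$, so exactly one of the two inequalities holds.
\end{proof}

\subsection*{States and transitions}
We now build a game in which one population chooses the thresholds and is examined on the requirements. We prescribe initial \emph{masses} $y^\theta_i$, depending on $\theta\in(0,1)$, whose sum is an integer $\kappa\ge k$ independent of $\theta$. A distribution $\mu$ has the masses $y=\kappa\mu$, so one unit of mass consists of $M=N/\kappa$ players.

Let $\Lambda=1000$. A \emph{register} is a pair of states, a \emph{content} of mass $\Lambda$ and a \emph{store} of mass $4\Lambda$. There are five populations.
\begin{itemize}
\item The \emph{founders} have one register.
\item The \emph{solvers} have four \emph{search registers}, one for each $x_i$, whose stores have mass $16\Lambda$ instead of $4\Lambda$. They have one \emph{tuning register} for each threshold test, two for each planar test, and one for the gauge. They also have an \emph{anchor} state of mass $2\Lambda$ and a \emph{dial} state of mass $2\Lambda+1+\theta$.
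\item The \emph{referees} have one register for each requirement.
\item The \emph{witnesses} have one register for each of the tests $1,\dots,J$ in the table below. The content of register $j$ is called \emph{flag} $j$.
\item The \emph{judges} have a state $z$ of mass $(J+2)\Lambda$.
\end{itemize}
Each population also has a state called its \emph{dump}. The solvers' dump has mass $2-\theta$ and the others have mass $0$. The states $*$ and $\dagger$ have masses $5$ and $0$.

Finally, each test has one or two states of mass $0$, its \emph{sinks}. A sink $\sigma$ is attached to a set $S_\sigma$ of states of one population, and belongs to that population. In the table, $x_i$ stands for a search content, and each $w$ or $w'$ for a tuning content used by that sink only. The last two lines introduce further tests.
\begin{center}
\begin{tabular}{ll}
test & sets $S_\sigma$\\ \hline
threshold test for $x_i$, or for $x_i+x_j$ & $\{x_i,w\}$, or $\{x_i,x_j,w\}$\\
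planar test on $(x_i,x_{i+1})$ & $\{x_i,w\}$ and $\{x_{i+1},w'\}$\\
pin & $\{x_2,\text{anchor}\}$\\
gauge & $\{x_1,w\}$ and $\{x_2,\text{dial}\}$\\
\emph{range test} of a founder, solver or referee register & $\{\text{its store}\}$\\
\emph{objection test} of a referee register & $\{\text{its content}\}$
\end{tabular}
\end{center}
Every $S_\sigma$ contains a state which is attached to no other sink. We put
\[
 \ell_\sigma(n)=n_\sigma+\sum_{i\in S_\sigma}n_i,\qquad \lambda_\sigma=\bigl(2+8\cdot\#\{\text{search contents in }S_\sigma\}\bigr)\Lambda .
\]
The contents, the stores, the anchor and the dial are called \emph{suppliers}. Transitions are opened in the following stages, in any fixed order within a stage.
\begin{enumerate}
\item Store $\to$ content in the founders' register.
\item The same in the tuning registers.
\item The same in the referees' registers.
\item The same in the search registers.
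\item The same in the witnesses' registers.
\item $z\to$ the judges' dump.
\item Each supplier of the witnesses $\to$ their dump.
\item Each other supplier $\to$ each sink attached to it, and $\to$ its dump.
\end{enumerate}
Hypothesis A holds, with $r_0$ the period of stage 6. Define
\[
 \vartheta(\mu)=y_{\rm dial}-2\Lambda-1,\qquad
 \cU=\Bigl\{\mu\in\Delta:\ 0<\vartheta(\mu)<1,\ \sum_i\bigl|y_i-y_i^{\vartheta(\mu)}\bigr|<\varepsilon_0\Bigr\}.
\]
From now on $\mu_0\in\cU$ and $N$ is large.

\subsection*{Payoffs}
The \emph{free coordinates} are the masses of the suppliers, of the sinks and of $z$. They determine an element of $\cN$. In the space of free coordinates we choose the following balls. Every coordinate of a centre which is not listed equals $10$.
\begin{center}
\begin{tabular}{lcl}
ball & radius & centre\\ \hline
$A_j$, $1\le j\le J$ & $5$ & $y_z=(j+1)\Lambda$; $y_\sigma=\lambda_\sigma$ for the sinks of test $j$\\
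$B_j$, $1\le j\le J$ & $1$ & $y_z=(j+1)\Lambda+3$; flag $j$ at $3\Lambda/2$\\
$E_\Gamma$, $\Gamma\subset\{1,\dots,J\}$ & $1$ & $y_z=\Lambda$; all stores at $\Lambda$; flags $j\in\Gamma$ at $2\Lambda$
\end{tabular}
\end{center}
Any two centres differ by at least $\Lambda/2$ in $y_z$ or in a flag. Within distance $7$ of a centre, the free coordinates of each population sum to less than its total mass. So every lattice point there belongs to $\cN$.

We assign ranks to the balls. For the judges, $A_j$, $E_\Gamma$, $B_j$ have ranks $1$, $3+|\Gamma|$, $J+4$. For the witnesses, $B_j$, $A_j$, $E_\Gamma$ have ranks $1$, $2$, $3+|\Gamma|$. For the other three populations every ball has rank $1$, unless it is an $E_\Gamma$ with all range tests in $\Gamma$. For such a ball there are two cases.
\begin{itemize}
\item If $\Gamma$ contains no objection test, we call the ball \emph{winning}. Its rank is $2$ for the founders, $4$ for the solvers and $2$ for the referees.
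\item Otherwise take the first objection test in $\Gamma$. Evaluate the formula $F$ of the corresponding requirement, with the tests in $\Gamma$ read as true and the others as false. The solvers' rank is $3$ if $F$ is true, and $2$ if not. The referees' rank is $3$ if $F$ is true and the requirement says ``no $x$'', or if $F$ is false and it says ``some $x$''; otherwise it is $1$. The founders' rank is $1$.
\end{itemize}

Put $\eta=1/\kappa$ and $R=J+5$, and choose the constants of Section 2. Take piecewise polynomial $C^3$ functions $\omega,\chi,\zeta$ with rational data and values in $[0,1]$. Here $\omega=1$ on $[0,36]$ and $\omega=0$ beyond $49$, $\chi=1$ on $[0,\eta/2]$ and $\chi=0$ beyond $\eta$, and $\zeta$ is as in (B4). With sums over the balls, of centre $c$ and radius $\varrho_c$, define
\begin{align*}
 \varphi(y)&=1+\sum_c\omega(|y-c|^2)\,\bigl(|y-c|^2-\varrho_c^2-1\bigr),\\
 G_p(\mu)&=\chi(\mu(\dagger))\sum_c\omega(|y-c|^2)\operatorname{rank}_p(c)+\mathbf 1_{\{p=p_1\}}\zeta(\mu(z)).
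\end{align*}
Thus $\varphi=|y-c|^2-\varrho_c^2$ within distance $6$ of a centre, and $\varphi\ge1$ elsewhere. Let $K_0=300\kappa/\varepsilon_0$ and
\[
 g^0_i=LG_p\quad(i\in p),\qquad g^0_*=-K_0\bigl(\varphi+\mu(\dagger)\bigr),\qquad g^0_\dagger=0 .
\]
The norm $\|g\|_{C^2}$ is the largest modulus of the $g_i$ and of their first and second derivatives along the vectors $e_j-e_l$. Using Bernstein polynomials, one computes polynomials $\hat g_i$ with rational coefficients such that $\hat g_\dagger=0$ and $\|\hat g-g^0\|_{C^2}\le1$.

Let $g$ be any non-resonant payoff with $g_\dagger=0$ and $\|g-\hat g\|_{C^2}\le1$. Write $P/K_0=\Phi(y;\pi)$, where $y$ denotes the free coordinates and $\pi$ lists the masses of the populations, of $*$ and of $\dagger$. For the values of $\pi$ belonging to $\mu_0$ and to $n^N$,
\begin{equation}\label{Phi}
 \text{$\Phi-\varphi$, its gradient and its Hessian in $y$ have norm at most $\varepsilon_0$.}
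\end{equation}
In particular every safe vector satisfies $|y-c|^2\le\varrho_c^2+\varepsilon_0$ for exactly one centre. From now on $A_j$, $B_j$, $E_\Gamma$ denote the corresponding sets of safe vectors. Hypothesis B holds. Indeed, (B1) follows from $K_0-2\ge256\kappa$, (B2) holds because $\varphi\ge1$ when a free coordinate is below $1$, and (B3) and (B4) hold by the definition of $G_p$.

\subsection*{Solution of the game between the populations}
Let $z_j$ be the largest count at $z$ among the vectors of $B_j$, and let $A_j^\circ=\{n'\in A_j:n'_z=z_j\}$. On $B_j$ the coordinate $y_z$ exceeds that of the centre of $A_j$ by an amount in $[1.9,4.1]$. Hence $A_j^\circ$ is nonempty. Moreover, \eqref{Phi} shows that $\Phi$ increases with $y_z$ in this range near $A_j$. It follows that
\begin{equation}\label{lower}
 \text{a vector of $A_j^\circ$ stays safe if $z_j$ is replaced by any count at $z$ occurring in $B_j$.}
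\end{equation}

\begin{definition}
Test $j$ is \emph{true} at $n$ if there is an $n'\in A_j^\circ$ with $\ell_\sigma(n)\ge\ell_\sigma(n')$ for each sink $\sigma$ of test $j$. The set of true tests is denoted by $\Gamma(n)$.
\end{definition}

Whatever the perturbation, a test depends on $n$ only through one or two exact sums $\ell_\sigma(n)$. A test with one sink has the form $\ell_\sigma(n)\ge\text{const}$, with a constant within $100M$ of $\lambda_\sigma M$. We call a move in stages 1--4 \emph{legal} if the range tests of the registers concerned remain true. The set $\Gamma(n)$ does not change in stages 5 and 6.

\begin{lemma}\label{reach}
Let $n$ be a position after stage 6 in which every supplier has mass at least $\Lambda/2$. Let $n'$ be safe with $n'_z=n_z$.
\begin{itemize}
\item[i)] If $n'\in A_j$, it can be reached from $n$ if and only if $\ell_\sigma(n)\ge\ell_\sigma(n')$ for each sink of test $j$.
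\item[ii)] If $n'$ lies in some $B_j$ or $E_\Gamma$, it can be reached if $n_i\ge n'_i+16M$ for all suppliers $i$, and only if $n_i\ge n'_i$ for all of them.
\end{itemize}
If some safe vector can be reached, the outcome lies in a reachable ball of highest rank for the witnesses.
\end{lemma}

\begin{proof}
In stages 7 and 8 neither $\ell_\sigma$ nor the count of a supplier can increase. This gives necessity. For sufficiency, consider the surplus $n_i-n_i'$ of each supplier, which is at least $16M$. In case i), fill each sink of test $j$ from the surplus of $S_\sigma$; the sets of two such sinks are disjoint. Every other sink needs between $0$ and $16M$ players, and takes them from the supplier which is attached to it alone. Send the remaining surplus to the dumps.

In these stages every population prefers every safe vector to $\bot$. So the outcome is safe whenever a safe vector is reachable. Its ball is determined by $z$ and the flags, and hence is chosen by the witnesses in stage 7.
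\end{proof}

\begin{lemma}\label{truth}
Let $n$ be a position reached at the end of stage 4.
\begin{itemize}
\item[i)] If the outcome from $n$ lies in $E_\Gamma$, then $\Gamma\subset\Gamma(n)$.
\item[ii)] If all moves so far were legal, the outcome lies in $E_{\Gamma(n)}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Since $E_\Gamma$ is reached, after stage 5 every store has mass at least $\Lambda-2$, and every flag $j\in\Gamma$ has mass at least $2\Lambda-2$. Suppose that some $j\in\Gamma$ is false. If the judges move to the count $z_j$, then by Lemma \ref{reach} the set $B_j$ is reachable and $A_j$ is not. They obtain $B_j$, which they prefer to $E_\Gamma$. This is a contradiction.

ii) Let the witnesses raise the flags of the true tests to mass $3\Lambda$, up to rounding, and leave the others alone. We examine the options of the judges. If test $j$ is false, its flag is too low for $B_j$ to be reached. If it is true, then by \eqref{lower} and Lemma \ref{reach} the set $A_j$ is reachable whenever $B_j$ is, and the witnesses choose $A_j$. So the judges cannot obtain any $B_j$. A set $E_\Gamma$ can be reached only if $\Gamma\subset\Gamma(n)$, and $E_{\Gamma(n)}$ can be reached for a suitable count at $z$. The judges therefore bring about $E_{\Gamma(n)}$.

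Thus the witnesses can secure the rank $3+|\Gamma(n)|$. The actual outcome lies in some $E_\Gamma$ with $|\Gamma|\ge|\Gamma(n)|$, and i) gives $\Gamma=\Gamma(n)$.
\end{proof}

Let $x_i$ be the count of the $i$th search content minus $\lfloor8\Lambda M\rfloor$, and put $\Xi=2\Lambda M$. The legal moves in stage 4 form a box containing $[-3\Xi,3\Xi]^4$. A legal move in stage 2 is called a \emph{tuning}. It turns the tests in the first four lines of the table into tests on $x$ as in Lemma \ref{arith}, with all thresholds in $[-\Xi,\Xi]$. These tests do not depend on the moves of the founders and the referees. The pin does not depend on the tuning either, and $|\tau_\circ|\le102M$.

Adding one player to a tuning content shifts one threshold, or one coordinate of one planar set, by exactly one, and affects none of the other tests on $x$. All masses within $800$ of $2\Lambda$ are available and legal for the tuning contents.

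\begin{proposition}\label{win}
We have $O_0(n^N)\ne\bot$ if and only if some tuning satisfies all the requirements.
\end{proposition}

\begin{proof}
By Lemma \ref{truth} i), after any illegal move the outcome has rank at most $1$ for the founders, the solvers and the referees. Suppose that stages 1--3 are legal. By Lemma \ref{truth} ii), the solvers then choose a legal $x$. If no objection test is true, the outcome is winning. Otherwise they choose an $x$ satisfying the formula $F$ of the first objection, if there is one. So the referees obtain rank $3$ if this requirement fails, and rank $1$ if it holds.

The referees can legally make no objection, by not moving. They can also make any single objection, by raising one content to mass $5\Lambda/2$. Hence the outcome after a tuning is winning exactly when all requirements hold. The solvers choose such a tuning if one exists.

In that case the founders obtain rank $2$, for instance by not moving, and $O_0(n^N)$ is safe. In the other case all their moves have rank $1$. The largest maximizer then empties their store, and $O_0(n^N)=\bot$.
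\end{proof}

\section{Mean Field Limits on a Prescribed Set}

In this section $n^N=N\mu_0+O(N^{2/3})$. Independent initial states with law $\mu_0$ satisfy this condition almost surely.

By \eqref{Phi}, near each centre the real set $\{\Phi\le0\}$ is strictly convex with $C^2$ boundary. The same is true of the sections $\{y_z=\text{const}\}$ used below. A nonzero linear form $f$ has a unique minimizer on such a set, given by
\begin{equation}\label{lagr}
 \nabla\Phi=-t\nabla f,\qquad\Phi=0,\qquad t>0 .
\end{equation}
The Jacobian of this system in $(y,t)$ is invertible because the Hessian of $\Phi$ is positive definite. So the minimizer is a $C^1$ function of $f$, of $\pi$ and of the level of the section. Each of these convex sets contains a ball of radius $\frac12$, so each of its points is within $O(1/N)$ of a lattice point in the set.

It follows that $z_j/M=\bar z_j+O(N^{-1/3})$, where $\bar z_j$ is the maximum of $y_z$ on the real set near $B_j$, for the value of $\pi$ belonging to $\mu_0$. Let $\mathcal K_j$ be the section at $y_z=\bar z_j$ of the real set near $A_j$. By \eqref{Phi}, $\bar z_j$ is within $\varepsilon_0$ of $(j+1)\Lambda+4$, and
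\begin{equation}\label{balls}
 \text{$\mathcal K_j$ lies between two concentric balls with squared radii $9\pm10\varepsilon_0$.}
\end{equation}

Now let test $j$ have two sinks $\sigma,\sigma'$, in the order of the table. Let $U_N\subset\ZZ^2$ be the set of values $(\ell_\sigma,\ell_{\sigma'})$ at which it is true. This set is closed under increasing either coordinate. For $\alpha>0$ let $y(\alpha)$ minimize $f=\ell_\sigma+\alpha\ell_{\sigma'}$ on $\mathcal K_j$, and put $Q_j(\alpha)=\ell_{\sigma'}(y(\alpha))$. Differentiating \eqref{lagr} gives
\[
 \nabla^2\Phi\,y'+t'\nabla f=-t\nabla\ell_{\sigma'},\qquad\nabla f\cdot y'=0 .
\]
Here $y'\ne0$, since $f$ and $\ell_{\sigma'}$ are independent. Hence $tQ_j'=-y'\cdot\nabla^2\Phi\,y'<0$.

\begin{lemma}\label{line}
Let $\alpha>0$ and $A>0$, and let $q_N=MQ_j(\alpha)+O(N^{2/3})$ be integers. There are real numbers $\gamma_N=M\ell_\sigma(y(\alpha))+o(N)$ with the following property. For large $N$ and all integers $p,q$ with $|q|\le AN^{1/4}$,
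\[
 p+\alpha q\ge\gamma_N+\tfrac14\ \Longrightarrow\ (p,q_N+q)\in U_N\ \Longrightarrow\ p+\alpha q>\gamma_N-\tfrac14 .
\]
\end{lemma}

\begin{proof}
Consider the real section at $y_z=z_j/M$, with the value of $\pi$ belonging to $n^N$. Its lattice points form $A_j^\circ$. As $Q_j'(\alpha)\ne0$, the implicit function theorem gives $\alpha_N=\alpha+O(N^{-1/3})$ such that the minimizer $y_N$ of $\ell_\sigma+\alpha_N\ell_{\sigma'}$ on this section satisfies $M\ell_{\sigma'}(y_N)=q_N$. Put $\gamma_N=M\ell_\sigma(y_N)$. By minimality, $(p,q_N+q)\in U_N$ implies $p+\alpha_Nq\ge\gamma_N$. Since $(\alpha_N-\alpha)q=o(1)$, this proves the second implication.

For the first it suffices to take the least $p$ with $p+\alpha q\ge\gamma_N+\frac14$. Round $My_N$ to a lattice point, and adjust the counts of the two sinks so that $\ell_\sigma=p$ and $\ell_{\sigma'}=q_N+q$. The resulting vector $n'$ is within $O(N^{1/4})$ of $My_N$. Taylor's formula and \eqref{lagr} give
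\[
 M\Phi(n'/M)=-t_N\,(p+\alpha_Nq-\gamma_N)+O(N^{-1/2}),
\]
where $t_N$ has a positive limit. So $n'\in A_j^\circ$ for large $N$.
\end{proof}

\begin{corollary}\label{half}
Let $a,H\ge1$ be integers. For large $N$ there is an integer point $(\bar p,\bar q)$, with coordinates within $100M$ of $\lambda_\sigma M$ and $\lambda_{\sigma'}M$, such that for all $p$ and all $|q|\le H$
\[
 (\bar p+p,\bar q+q)\in U_N\iff p+aq\ge0 .
\]
\end{corollary}

\begin{proof}
Let $H'=4(H+1)$ and $\alpha=a+1/H'$, and apply Lemma \ref{line} with $q_N=\lfloor MQ_j(\alpha)\rfloor$. The numbers $p+\alpha q$ with $p\in\ZZ$ and $0\le q<H'$ fill $\frac1{H'}\ZZ$. Choose such a pair $(\bar p,q_0)$ with $\bar p+\alpha q_0-\gamma_N\in[\frac12,\frac12+\frac1{H'})$, and put $\bar q=q_N+q_0$. For $|q|\le H$ the number $(\bar p+p)+\alpha(q_0+q)-\gamma_N$ lies in $p+aq+[\frac14,\frac34]$, and the lemma applies.
\end{proof}

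\begin{theorem}\label{main}
From an algorithm listing an effectively open set $\cO\subset\RR$ and a rational $\varepsilon\in(0,\frac12]$ one can compute a game \eqref{gen}--\eqref{pay} which satisfies Hypothesis A and has rational polynomial payoffs $\hat g$, a relatively open set $\cU\subset\Delta$, and an affine map $\vartheta$ of $\cU$ onto $(0,1)$, with the following property.

For every non-resonant $g$ with $g_\dagger=0$ and $\|g-\hat g\|_{C^2}\le1$ there is a $C^1$ function $\vartheta_g$ on $\cU$, without critical points and with $|\vartheta_g-\vartheta|\le\varepsilon$, such that for all $\mu_0\in\cU$ and all initial count vectors $n^N=N\mu_0+O(N^{2/3})$:
\begin{itemize}
\item[i)] The mean field game has a unique equilibrium $(\mu_t)$. Its control is $u\equiv1$, and the fraction of players who exit is $(1-e^{-2})\mu_0(*)>0$. This control is an $O(e^{-cN})$-Nash equilibrium for $N$ players, for some $c>0$.
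\item[ii)] If $\vartheta_g(\mu_0)\notin\cO$, then with probability tending to $1$ the Markov perfect equilibrium uses the control $1$ throughout. In particular $\sup_t|\mu^N_t-\mu_t|\to0$ in probability.
\item[iii)] If $\vartheta_g(\mu_0)\in\cO$, then with probability tending to $1$ nobody exits in the Markov perfect equilibrium. In particular no subsequence of $\mu^N$ converges to $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
We take the game of Section 5. Part i) is Proposition \ref{mf}.

\emph{The function $\vartheta_g$.} Let $Q$ and $U_N$ refer to the gauge, and let $\sigma'$ be its second sink. Let $\sigma_\circ$ be the sink of the pin, and $m_\circ$ the minimum of $\ell_{\sigma_\circ}$ on the section $\mathcal K_j$ of the pin. In terms of the initial masses $y=\kappa\mu_0$ put
\[
 W(\mu_0)=m_\circ+(y_{\rm dial}+y_{\sigma'})-(y_{\rm anchor}+y_{\sigma_\circ}).
\]
Under every tuning, the row $x_2=\tau_\circ$ of $C_\circ$ is a horizontal translate of the same row $q_N$ of $U_N$, where $q_N=MW(\mu_0)+O(N^{2/3})$.

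The forms $\ell_{\sigma_\circ}$ and $\ell_{\sigma'}$ take the value $10\Lambda+20$ at the centres of their respective balls. The form of the pin and the two forms of the gauge have norm $\sqrt3$, and the last two are orthogonal. By \eqref{balls}, the minimizer on $\mathcal K_j$ of a form with unit gradient $v$ lies within $5\sqrt{\varepsilon_0}$ of the centre minus $3v$. Its minimum is within $2\varepsilon_0$ of the value at that point. Therefore
\[
 \bigl|Q(\alpha)-W(\mu_0)-\bigl(\Theta(\alpha)-\vartheta(\mu_0)\bigr)\bigr|\le10\sqrt{\varepsilon_0}=\varepsilon\qquad(\alpha>0).
\]
Since $\Theta$ takes all values in $(-1,4)$ and $Q'<0$, the equation $Q(\alpha)=W(\mu_0)$ has a unique root $\alpha=\alpha(\mu_0)$. Put $\vartheta_g(\mu_0)=\Theta(\alpha(\mu_0))$. This function is $C^1$ and within $\varepsilon$ of $\vartheta$. Moving mass from the solvers' dump to the dial leaves $\pi$, $Q$ and $m_\circ$ unchanged and increases $W$ at unit speed. So $\vartheta_g$ has a positive derivative in this direction.

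Apply Lemma \ref{line} to the gauge, with this $\alpha$ and $q_N$. For fixed $A$, large $N$ and $0<h\le AN^{1/4}$, the rows $q_N$ and $q_N+h$ of $U_N$ have least elements. Their difference $d_N(h)$ satisfies
\begin{equation}\label{slope}
 |d_N(h)-\alpha h|\le2 .
\end{equation}

\emph{Proof of ii).} Suppose that $N$ is large and that some tuning satisfies the requirements. Lemma \ref{arith} i) gives a solution of $\Sigma$ with $h^4\le2\Xi=O(N)$ and $d=d_N(h)$. By \eqref{slope}, $\alpha$ lies in the interval in \eqref{cert}. Hence $\vartheta_g(\mu_0)=\Theta(\alpha)\in\cO$.

If $\vartheta_g(\mu_0)\notin\cO$, Proposition \ref{win} therefore gives $O_0(n^N)=\bot$ for all large $N$. By Theorem \ref{reduce}, all controls equal $1$ with probability $1-o(1)$. Couple the system with $N$ independent chains using $u\equiv1$, so that the two agree until a control differs from $1$. The law of large numbers then gives the convergence.

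\emph{Proof of iii).} Let $\Theta(\alpha)\in\cO$. Fix $h$ so large that $\alpha h>4$ and $\Theta$ maps $[\alpha-4/h,\alpha+4/h]$ into $\cO$. Every integer $d$ with $|d-\alpha h|\le2$ then satisfies \eqref{cert}. For each of these finitely many $d$ fix a solution of $\Sigma$, and let $H$ bound all their values.

For large $N$ take the solution with $d=d_N(h)$, which exists by \eqref{slope}, and put $o=(0,\tau_\circ,0,0)$. We choose a tuning which meets the conditions of Lemma \ref{arith} ii). Each threshold test is set by its own register. Each planar test is put in position by its two registers, using Corollary \ref{half}. The register of the gauge shifts $C_\circ$ horizontally so that \eqref{rows} holds, which is possible because $d=d_N(h)$. All the tuning contents needed have mass within $300$ of $2\Lambda$, so this tuning is legal.

By Proposition \ref{win} the outcome $O_0(n^N)$ is safe. By Theorem \ref{reduce} it is the terminal count vector with probability $1-o(1)$, and then nobody has exited.
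\end{proof}

We call the payoffs $g$ allowed in Theorem \ref{main} \emph{admissible}. By Lemma \ref{nonres} they include almost every payoff, and every rational polynomial payoff, in the unit ball around $\hat g$ in $\{g_\dagger=0\}$. For admissible $g$ the fraction of players who exit converges in probability at every point of $\cU$, and its limit is
\[
 \mathcal E_g(\mu_0)=(1-e^{-2})\,\mu_0(*)\,\mathbf 1_{\{\vartheta_g(\mu_0)\notin\cO\}} .
\]

\begin{corollary}
The following hold for games and initial data as in Theorem \ref{main}.
\begin{itemize}
\item[i)] There is a game such that, for every admissible $g$, the set of $\mu_0\in\cU$ at which the mean field limit is valid is closed in $\cU$, nowhere dense and of positive volume.
\item[ii)] There is a game such that, for every admissible $g$ consisting of rational polynomials, no algorithm approximates $\mathcal E_g$ in $L^1(\cU)$ by rational step functions to arbitrary prescribed accuracy.
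\item[iii)] No algorithm decides from the game whether the mean field limit is valid, even under the promise that the answer is the same for all admissible $g$ and all $\mu_0\in\cU$.
\end{itemize}
\end{corollary}

\begin{proof}
Take $\varepsilon=\frac18$. The set $\cU$ is a union of parallel segments, parametrized by $\vartheta\in(0,1)$. On each of them $\vartheta_g$ is an increasing $C^1$ function whose image contains $[\frac14,\frac34]$.

i) Let $\cO$ be a computable union of intervals which contains all rationals and has measure less than $\frac14$. On each segment the preimage of $\RR\setminus\cO$ is closed and nowhere dense. It has positive length, because $C^1$ maps send null sets to null sets. Fubini's theorem gives positive volume.

ii) Take a computable sequence of disjoint rational open intervals $I_s\subset[\frac14,\frac34]$. Let $\cO$ be the union of those $I_s$ for which the $s$th Turing machine halts. For rational polynomial $g$ the function $\vartheta_g$ is semialgebraic over $\mathbb Q$. By Tarski's decision procedure \cite{Ta} one can therefore compute a rational box inside the nonempty open set $\vartheta_g^{-1}(I_s)$. On this box $\mathcal E_g$ vanishes if the machine halts, and is at least $1/\kappa$ otherwise. An $L^1$ approximation algorithm would thus decide the halting problem.

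iii) Given a Turing machine, let $\cO=\RR$ if it halts and $\cO=\emptyset$ otherwise. An algorithm listing $\cO$ can be computed from the machine. The mean field limit is valid if and only if the machine does not halt.
\end{proof}

\begin{remark}
The proof uses that a player can switch her jumps off, that the exit payoff is exactly zero, and that $g$ is non-resonant. We make no claim for rates bounded away from zero, for resonant payoffs, or for Nash equilibria which are not Markov perfect. The number of states depends on $\cO$. The payoffs $\hat g$ are very large, so the radius $1$ is a normalization.
\end{remark}

\end{document}
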